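# Safe Conditions for Target Transfer Q-Learning and Their Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer can save samples in reinforcement learning, but a poor source can do harm. Target transfer Q-learning guards against this with a safe condition: the source Q-function is used only if it is closer to the optimal one than the current iterate is. This condition cannot be evaluated directly. We ask how safe any check of it can be, given the number of samples that the check spends.

The answer is a staircase with exact thresholds. Consider a generative model with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. We must pick, among $K$ candidate Q-functions, one whose max norm error is at most $C$ times the best, plus $\varepsilon$. For fixed $k$, this takes
$$\widetilde\Theta\big(\min\{SA,\;KA^{k-1}\}\,H^3/\varepsilon^2\big)\ \text{ samples}\qquad\text{when}\qquad 1+\frac{2}{1-\gamma^k}<C<1+\frac{2}{1-\gamma^{k-1}} .$$
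If the candidates may be blended, every threshold drops by exactly one. We also find the full trade-off between refusing bad sources and accepting good ones. The literal safe condition turns out to be as expensive as learning from scratch. On the other hand, for $\gamma>0.62$, a check whose cost does not depend on $S$ has a better guarantee than the exact comparison of Bellman errors.

## 1 Introduction

Reinforcement learning (RL) needs many samples. Even with a simulator, estimating the optimal Q-function to accuracy $\varepsilon$ takes about $SAH^3/\varepsilon^2$ transitions (Azar, Munos and Kappen 2013). Transfer learning tries to avoid this cost by reusing Q-functions of related tasks. Someone must then decide whether the reused function can be trusted.

Target transfer Q-learning (TTQL) of Wang et al. (2018) makes this decision explicit. It puts the source Q-function in the update target when the *error ratio*, the error of the source divided by the error of the current iterate, is at most one. Both errors are unknown, so TTQL compares Bellman errors instead. That comparison reads every state-action pair and can misjudge the ratio by a factor of $(1+\gamma)/(1-\gamma)$.

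In this paper we ask: **can the safe condition be checked more cheaply than the new task can be solved, and how safe can a cheap check be?**

One might expect that no check in the max norm can skip a single pair. However, a safe condition only compares two known functions, and the place where they disagree tells us where to look. We design a test that starts there and looks $k$ steps ahead. Three ideas make it optimal:

1. A quadratic tilt of the candidates chooses a starting pair where the signal outweighs the noise. This reduces $H^4$ to $H^3$.
2. The lookahead runs on clipped Bellman residuals, so its width does not depend on $H$ or $\varepsilon$.
3. A short random walk removes the amplification of one candidate's error. This gives the exact thresholds.

A lower bound shows that passing the $k$-th threshold forces any algorithm to search order $A^k$ pairs per candidate, or the whole table.

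## 2 Related Work

Fujimoto et al. (2022) show how loosely Bellman error tracks value error. Farahmand and Szepesvári (2011), Xie and Jiang (2021), and van der Laan, Syrgkanis and Kallus (2026) select among Q-functions from passive data. Their guarantees are relative to the data distribution, whereas ours are in the max norm. Li and Zhang (2026) show that a good pretrained Q-function need not lower the cost of reaching an accuracy far below its own error. We study accuracies that are a multiple of that error.

The closest work is by Du, Yang and Wang (2024). For episodic RL with an $\epsilon$-misspecified class, they find an $O(H\epsilon)$-optimal policy with polynomially many samples. They prove that suboptimality $H\epsilon/(2T)$ needs $\Omega(T2^T)$ samples, and that estimating all arms of a bandit within less than $2\epsilon$ needs linearly many. Our lower bound adapts their idea of hiding one reward in each block of $T$ steps. Their goal is a policy, and their bounds determine the order of the amplification at polynomial cost. For Q-functions we determine the exact constant at every depth, with an algorithm and a lower bound that match in $S,A,K,H$ and $\varepsilon$.

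Our lookahead builds on sparse sampling (Kearns, Mansour and Ng 2002), multi-step greedy policies (Efroni et al. 2018) and recentering (Sidford et al. 2018). Beck et al. (2025) and Belomestny (2026) study the cost of estimating one optimal value without candidates. Our tilt is a pointwise form of the total variance argument of Azar et al.

In density estimation, the optimal factors are 3 for selection and 2 for improper output (Yatracos 1985; Bousquet, Kane and Moran 2019). From that literature we borrow elimination from the farthest pair (Mahalanabis and Štefankovič 2008) and the growth of certified radii (Bousquet et al. 2021).

## 3 Q-Learning Background

An MDP has $S$ states, $A$ actions, known rewards $r\in[0,1]$, unknown transition laws $P_z$ and discount $\gamma\in(0,1)$. Here $z=(s,a)$ is a state-action pair. One *sample* is a draw from $P_z$ at a pair of our choice. Write
$$V_Q(s)=\max_aQ(s,a),\qquad TQ(z)=r(z)+\gamma P_zV_Q ,$$
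where $P_zV$ is the mean of $V$ under $P_z$. The optimal Q-function $Q^*$ is the fixed point of $T$, and $V^*=V_{Q^*}$. With $\|\cdot\|$ the max norm, put
$$\mathrm{MNE}(Q)=\|Q-Q^*\|,\qquad \mathrm{MNBE}(Q)=\|Q-TQ\|.$$
A *candidate* is a known function from pairs to $[0,H]$. We use one published upper bound.

**Fact 1** (Azar et al. 2013, Theorem 1). For $\varepsilon,\delta\in(0,1)$, $O(SAH^3\varepsilon^{-2}\ln(2SA/\delta))$ samples suffice to find $\widehat Q$ with $\mathrm{MNE}(\widehat Q)\le\varepsilon$ with probability at least $1-\delta$.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/8$ and $0<c\le1/2$.

## 4 Lookahead Safe Condition

We first formalize three tasks. Each requirement must hold with probability at least $1-\delta$, for every MDP and all candidates $f_1,\dots,f_K$. Let $\mathrm{opt}=\min_i\mathrm{MNE}(f_i)$, and use the conventions $\infty\cdot0=0$ and $1/\infty=0$.

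- **Gate with factors $\alpha,\omega\in(1,\infty]$.** There are $K=2$ candidates, $Q_{\rm src}$ and $Q_{\rm cur}$. The gate may transfer only if $\mathrm{MNE}(Q_{\rm src})\le\alpha\,\mathrm{MNE}(Q_{\rm cur})+\varepsilon$. It may decline only if $\mathrm{MNE}(Q_{\rm cur})\le\omega\,\mathrm{MNE}(Q_{\rm src})+\varepsilon$.
- **Selection with factor $C\in(1,\infty)$.** Return a candidate with error at most $C\cdot\mathrm{opt}+\varepsilon$. We set $(\alpha,\omega)=(C,C)$.
- **Blending with factor $C\in(1,\infty)$.** Return any function with error at most $C\cdot\mathrm{opt}+\varepsilon$. We set $(\alpha,\omega)=(C,\infty)$.

Thus $\alpha$ limits negative transfer and $\omega$ limits missed transfer. All three tasks are governed by
$$\Lambda_k=\frac{\kappa_k}{\min(\alpha,\omega)-1}+\frac1{\max(\alpha,\omega)-1},\qquad \kappa_k=\frac{1+\gamma^k}{1-\gamma^k}. \tag{1}$$
We set $\Lambda_0=\infty$ and $\kappa_\infty=1$. The inequality $\Lambda_k<1$ reads $C>1+2/(1-\gamma^k)$ for selection and $C>2/(1-\gamma^k)$ for blending.

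Our basic tool is a test between two distinct candidates. Name them $f$ and $g$ so that
$$D:=\|g-f\|=\max_z\,(g(z)-f(z)).$$
They come with tolerances $t_f,t_g\ge0$. The test rejects one candidate, and should never reject one whose error is within its tolerance.

Fix a depth $k\ge1$, and write $\kappa=\kappa_k$ and $h=1-\gamma^k$. Define the tilts
$$\mu=\frac{cD}{16H^2},\qquad u(x)=3H^2-x^2,\qquad \varphi(x)=x+\mu u(x),\qquad \psi(x)=x-\mu u(x).$$
Since $2\mu H\le c/8$, both tilts are increasing on $[0,H]$. There $\varphi$ is $1$-Lipschitz and $\psi$ is $(1+c/8)$-Lipschitz. Put
$$F=\varphi\circ f,\qquad G=\psi\circ g,\qquad z_0\in\arg\max_z\,(G(z)-F(z)).$$
The remaining parameters are
$$t=(1+c/8)t_g,\quad \xi=chD/8,\quad \eta=\xi/k,\quad \theta=-(1+\gamma^k)t-\xi,$$
$$\rho=c/24,\quad m=\lceil(2/\rho)\ln(4/\rho)\rceil,\quad J=\lceil(2/\rho)\ln(1/\delta)\rceil,$$
$$n=\lceil20\ell(H+D^2)/(\mu H)^2\rceil,\quad w=\lceil1152k^2\ell/c^2\rceil .$$
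Here $\ell$ is the least positive integer with $\delta':=6(Aw)^{k-1}e^{-\ell}\le\delta/(Jm)$.

**Algorithm 1: Look$(z,j)$.** It returns a number $W$ and a distribution $\nu$ on pairs.

1. If $j=0$, return $W=0$ and the point mass at $z$.
2. Draw $n$ samples $s_i'$ at $z$. Set $\widehat b=r(z)+\frac\gamma n\sum_iV_G(s_i')-G(z)$.
3. Draw $w$ more samples $s_1,\dots,s_w$ at $z$. For every $i$ and $a$, let $(W_{i,a},\nu_{i,a})=\text{Look}((s_i,a),j-1)$, using fresh samples.
4. Let $a_i$ maximize $G(s_i,a)+W_{i,a}$. Return
$$W=\min\Big\{t,\ \widehat b+\frac\gamma w\sum_i\big[G(s_i,a_i)+W_{i,a_i}-V_G(s_i)\big]\Big\},\qquad \nu=\frac1w\sum_i\nu_{i,a_i}.$$

**Algorithm 2: Lookahead test.**

1. Run $J$ independent walks of $m$ rounds, each starting at $z=z_0$.
2. In a round, compute $(W,\nu)=\text{Look}(z,k)$. Raise an alarm if $W<\theta$, and otherwise draw the next $z$ from $\nu$.
3. Reject $g$ if any alarm is raised. Otherwise reject $f$.

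The purpose of the tilt is to turn the Bellman equation into two strict inequalities whose slack grows with the variance.

**Proposition 1.** Let $L=\psi\circ Q^*$ and $U=\varphi\circ Q^*$. Let $\sigma_z^2$ be the variance of $V^*$ under $P_z$, and $d(z)=\mu(\gamma\sigma_z^2+H)$. Then
$$TL\ge L+d,\qquad TU\le U-d .$$

*Proof.* Put $x=P_zV^*$, so that $Q^*(z)=r(z)+\gamma x$. Then
$$Q^*(z)^2-\gamma x^2\le Q^*(z)^2-\gamma^2x^2=r(z)\,(Q^*(z)+\gamma x)\le2H.$$
Hence
$$u(Q^*(z))-\gamma P_zu(V^*)=3H-Q^*(z)^2+\gamma x^2+\gamma\sigma_z^2\ge\gamma\sigma_z^2+H .$$
The tilts are increasing, so $V_U=\varphi(V^*)$ and $V_L=\psi(V^*)$. Therefore
$$TU(z)=Q^*(z)+\mu\gamma P_zu(V^*),\qquad TL(z)=Q^*(z)-\mu\gamma P_zu(V^*),$$
and both claims follow. ∎

## 5 Sample Complexity of Safe Conditions

Theorem 1 analyzes the test, and Theorem 2 applies it to the three tasks. Theorem 3 is the lower bound. Theorem 4 combines them.

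**Theorem 1.** Suppose that
$$t_f+\kappa t_g\le(1-c)D\qquad\text{and}\qquad t_f\le hD. \tag{2}$$
With probability at least $1-\delta$, the candidate rejected by Algorithm 2 has error greater than its tolerance. For an absolute constant $C_0$, the number of samples is at most
$$A^{k-1}\Big(\frac{H^3}{D^2}+H^2\Big)\Big(\frac{C_0k^3}{c^2}\ln\frac{Ak}{c\delta}\Big)^{k+2}. \tag{3}$$
If $\kappa(t_f+t_g)\le(1-c)D$, the single call Look$(z_0,k)$ already gives this guarantee.

The proof rests on a lemma about one call. Define
$$D'=G(z_0)-F(z_0),\quad B=D'+t_f,\quad R=2t_f+\xi,\quad X=U-G+B,\quad \bar X=\min\{X,R\}.$$
Since $0\le u\le3H^2$, we have $(1-3c/8)D\le D'\le D$. With (2), this gives
$$D'-t_f-\kappa t\ge cD/2,\qquad t\le hD,\qquad 0<B\le2D,\qquad R\le3hD. \tag{4}$$

**Lemma 1.** Assume (2), and let $(W,\nu)=\text{Look}(z,k)$ for any pair $z$.

(a) If $\mathrm{MNE}(g)\le t_g$, then $W\ge\theta$ with probability at least $1-\delta'$.

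(b) If $\mathrm{MNE}(f)\le t_f$, then $X\ge0$ and $X(z_0)\le2t_f$. Moreover, with probability at least $1-\delta'$,
$$W+\gamma^k\,\nu\bar X\le X(z)-hB+\xi, \tag{5}$$
where $\nu\bar X$ is the mean of $\bar X$ under $\nu$.

*Proof.* The recursion has at most $2(Aw)^{k-1}$ nodes with $j\ge1$. At each node we require two concentration events. Given the node's pair, they will fail with total probability at most $3e^{-\ell}$. So all of them hold with probability at least $1-\delta'$.

*The residual.* In both cases $\mathrm{MNE}(g)\le2D$. As $V_G=\psi(V_g)$, the variable $\gamma V_G(s')$ has range at most $2H$. Its variance is at most
$$\gamma^2(17/16)^2(\sigma_z+2D)^2\le3\gamma\sigma_z^2+10D^2.$$
Using $\gamma\sigma_z^2+H\ge H$ and $\mu H\le1$, we get
$$\frac{2(3\gamma\sigma_z^2+10D^2)+\frac43Hd(z)}{d(z)^2}\le\frac{20(H+D^2)}{(\mu H)^2}.$$
By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
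$$|\widehat b-(TG-G)(z)|\le d(z). \tag{6}$$

*The children.* Take a fixed function of the state with range at most $6hD$. By Hoeffding's inequality, its average over $s_1,\dots,s_w$ deviates from its mean by more than $\eta$, in a given direction, with probability at most $e^{-\ell}$. We use this once per node.

(a) Here $\|L-G\|\le t$. Apply Hoeffding's inequality to $V_L-V_G$, whose range is at most $2t\le2hD$. We show by induction that a node $(z,j)$ returns
$$W\ge L(z)-G(z)-\gamma^jt-j\eta .$$
This is clear for $j=0$. For $j\ge1$, the induction hypothesis and the choice of $a_i$ give
$$G(s_i,a_i)+W_{i,a_i}\ge V_L(s_i)-\gamma^{j-1}t-(j-1)\eta .$$
By (6), the second entry of the minimum in Algorithm 1 is at least
$$(TG-G-d)(z)+\gamma P_z(V_L-V_G)-\gamma^jt-j\eta=(TL-d-G)(z)-\gamma^jt-j\eta .$$
Proposition 1 gives $TL-d\ge L$. The first entry $t$ is at least $L(z)-G(z)$. This completes the induction, and $j=k$ gives $W\ge\theta$.

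(b) Here $\|U-F\|\le t_f$, and $F-G\ge-D'$ with equality at $z_0$. Hence $X\ge0$ and $X(z_0)\le2t_f$. At a node $(z,j)$, apply Hoeffding's inequality to
$$\chi_j=\min\{t+R,\ V_U-V_G+\gamma^{j-1}B+(j-1)\eta\}.$$
As $U-G\ge-B$, this function takes values in $[-hB,\,t+R]$. By (4), that interval has length at most $6hD$. We show by induction that
$$W+\gamma^j\nu\bar X\le U(z)-G(z)+\gamma^jB+j\eta .$$
For $j=0$ this says $\bar X\le X$. For $j\ge1$, let
$$\zeta_i=G(s_i,a_i)-V_G(s_i)+W_{i,a_i}+\gamma^{j-1}\nu_{i,a_i}\bar X .$$
Clipping gives $\zeta_i\le t+R$. Together with the induction hypothesis, this gives $\zeta_i\le\chi_j(s_i)$. Therefore
$$\begin{aligned}
W+\gamma^j\nu\bar X&\le\widehat b+\frac\gamma w\sum_i\chi_j(s_i)\\
&\le(TG-G+d)(z)+\gamma P_z(V_U-V_G)+\gamma^jB+j\eta\\
&=(TU+d-G)(z)+\gamma^jB+j\eta .
\end{aligned}$$
Proposition 1 gives $TU+d\le U$, which completes the induction. The case $j=k$ is (5). ∎

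*Proof of Theorem 1.* Since $t_f+t_g<D$, at most one candidate is within its tolerance. If $g$ is, then Lemma 1(a) bounds the probability of any alarm by $Jm\delta'\le\delta$.

Suppose that $f$ is within its tolerance. Let $Y=R-\bar X\in[0,R]$. By (4), $Y(z_0)\ge\xi\ge\rho R$. Also by (4),
$$hB-(1+\gamma^k)t=h(D'+t_f-\kappa t)\ge2ht_f+4\xi .$$
Consider a call at $z$ that satisfies (5) and raises no alarm. Then
$$\gamma^k\nu\bar X\le X(z)-2ht_f-2\xi\le X(z)-hR-\xi ,$$
that is, $\gamma^k\nu Y\ge R-X(z)+\xi$. If $Y(z)>0$, the right side equals $Y(z)+\xi$, and $\xi\ge\rho Y(z)$. So whether or not $Y(z)>0$,
$$\nu Y\ge(1+\rho)Y(z). \tag{7}$$

Let $p_i(z)$ be the probability that a walk from $z$ raises an alarm within $i$ rounds. We claim that
$$p_i(z)\ge Y(z)/R-(1+\rho)^{-i}-i\delta'.$$
This holds for $i=0$. For $i\ge1$, condition on the outcome of the first call, and suppose it satisfies (5). If it raises an alarm, the conditional probability is one. Otherwise the conditional probability is $\nu p_{i-1}$, and induction and (7) give
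$$\nu p_{i-1}\ge\frac{\nu p_{i-1}}{1+\rho}\ge\frac{Y(z)}R-(1+\rho)^{-i}-(i-1)\delta'.$$
Since (5) fails with probability at most $\delta'$, the claim follows.

Our parameters give $(1+\rho)^{-m}\le\rho/4$ and $m\delta'\le\rho/4$. Thus $p_m(z_0)\ge\rho/2$. All $J$ walks stay silent with probability at most $(1-\rho/2)^J\le\delta$.

Now suppose that $\kappa(t_f+t_g)\le(1-c)D$. This implies (2), and as in (4) it gives $D'-\kappa t_f-\kappa t\ge cD/2$. If $f$ is within its tolerance, then (5) at $z_0$ yields
$$W\le2t_f-hB+\xi=-h(D'-\kappa t_f)+\xi\le-(1+\gamma^k)t-3\xi<\theta .$$
So one call suffices.

Finally, the test uses at most $2Jm(Aw)^{k-1}(n+w)$ samples. Put $\mathcal L=\ln(Ak/(c\delta))$. Then $\ell=O(k\mathcal L)$, $Jm=O(\mathcal L^2/c^2)$, $w=O(k^3\mathcal L/c^2)$ and $n=O(k\mathcal Lc^{-2}(H^3/D^2+H^2))$. This proves (3). ∎

**Theorem 2.** Suppose that $\Lambda_k\le1-c$. A gate needs one test, selection needs at most $K-1$ tests, and blending needs at most $K(1+4c^{-1}\ln(H/\varepsilon))$ tests. Each test compares candidates at distance greater than $\varepsilon$, with slack $c$ or $c/2$. Hence each task can be solved with
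$$KA^{k-1}\frac{H^3}{\varepsilon^2}\Big(\frac kc\ln\frac{AKH}{\varepsilon\delta}\Big)^{O(k)}$$
samples, whatever the number of states.

*Proof.* Divide $\delta$ equally among the tests, and assume that all of them succeed.

*Gate.* Let $D=\|Q_{\rm src}-Q_{\rm cur}\|$. If $D\le\varepsilon$, either decision is valid. Otherwise give $Q_{\rm cur}$ the tolerance $D/(\alpha-1)$ and $Q_{\rm src}$ the tolerance $D/(\omega-1)$. Whichever candidate plays the role of $g$, we have $t_f+\kappa t_g\le\Lambda_kD$ and $t_f\le D/\kappa\le hD$. So (2) holds.

Transfer exactly when $Q_{\rm cur}$ is rejected. In that case $\mathrm{MNE}(Q_{\rm cur})>D/(\alpha-1)$, and so
$$\mathrm{MNE}(Q_{\rm src})\le\mathrm{MNE}(Q_{\rm cur})+D\le\alpha\,\mathrm{MNE}(Q_{\rm cur}).$$
The other case is symmetric.

*Selection.* While the surviving candidates have diameter $D>\varepsilon$, test a farthest pair with both tolerances equal to $D/(C-1)$, and delete the rejected one. Condition (2) holds as above. Return any survivor.

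Fix a best candidate. If it survives, the output has error at most $\mathrm{opt}+\varepsilon$. If it is deleted at diameter $D$, then $D<(C-1)\mathrm{opt}$. All later survivors are within $D$ of it, so they have error at most $C\cdot\mathrm{opt}$.

*Blending.* Start with radii $\lambda_i=\varepsilon$. While some pair has $\|f_i-f_j\|>\lambda_i+\lambda_j$, test it with slack $c/2$ and tolerances $(1-c/2)\lambda_i/\kappa$ and $(1-c/2)\lambda_j/\kappa$. These satisfy the single-call condition of Theorem 1. Multiply the radius of the rejected candidate by $1+c/2$. A radius grows only while it is below $H$, which bounds the number of tests.

If $f_i$ is rejected, then $\kappa\le(1-c)(C-1)$ gives
$$(C-1)\mathrm{MNE}(f_i)>\frac{1-c/2}{1-c}\,\lambda_i\ge(1+c/2)\lambda_i .$$
Thus $\lambda_i\le\max\{\varepsilon,(C-1)\mathrm{MNE}(f_i)\}$ at all times. At the end, return $\widehat Q=\min_j(f_j+\lambda_j)$. The stopping rule gives $f_i-\lambda_i\le\widehat Q\le f_i+\lambda_i$ for every $i$. Hence $\mathrm{MNE}(\widehat Q)\le C\,\mathrm{MNE}(f_i)+\varepsilon$ for every $i$. ∎

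The next theorem shows that these thresholds cannot be moved.

**Theorem 3.** Let $\gamma\ge1/2$, $S\ge3$, $A\ge2$, $K\ge2$ and $\varepsilon\le c^2/300$. Suppose that $k\ge0$ and $\Lambda_k\ge1+c$. For an absolute constant $c_0>0$, every algorithm for any of the three tasks has an instance on which its expected number of samples is at least
$$\frac{c_0c^3}{(k+1)^2}\,\min\{SA,\,KA^k\}\,\frac{H^3}{\varepsilon^2}\ln\frac1\delta .$$

We use the standard change of measure.

**Lemma 2** (Kaufmann, Cappé and Garivier 2016, Lemma 1). Let two MDPs differ only in their laws $P_z,P_z'$ at one pair, and let these laws be mutually absolutely continuous. Let an almost surely terminating algorithm draw $N_z$ samples at $z$. For every event $\mathcal E$ determined by its run,
$$\mathbb E[N_z]\,\mathrm{KL}(P_z\|P_z')\ge\mathrm{kl}(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)),$$
where $\mathrm{kl}$ is the binary relative entropy.

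If $\mathbb P(\mathcal E)\ge1/2$ and $\mathbb P'(\mathcal E)\le\delta\le1/8$, the right side is at least $\frac12\ln\frac1{4\delta}\ge\frac16\ln\frac1\delta$.

*Proof of Theorem 3.* Suppose first that $k\ge1$.

*The MDPs.* There are two absorbing states, a high one with reward $1$ and a low one with reward $0$. There are also $I$ components of $N$ states each, where
$$N=\min\{A^{k-1},S-2\},\qquad I=\min\{K-1,\lfloor(S-2)/N\rfloor\}.$$
Unused states are copies of the low state. Call the pairs in the components *live*. Their number is $INA\ge\frac16\min\{SA,KA^k\}$.

Each component is a generalized de Bruijn graph (Imase and Itoh 1981). Its states are the residues modulo $N$, its actions are $0,\dots,A-1$, and the successor of $z=(s,a)$ is $z^+=As+a \bmod N$. Every state leads to every state in $k-1$ steps. So every pair leads to every pair of its component, itself included, in $k$ steps.

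Let $q=1-\gamma^{c/2}$. By concavity, $q\ge c/(2H)$. A live pair $z$ has reward $1/2$ and a small *bonus* $b_z$. It moves

- to $z^+$ with probability $1-q$,
- to the high state with probability $q/2+b_z/(\gamma H)$,
- to the low state with probability $q/2-b_z/(\gamma H)$.

Put $\bar\gamma=\gamma(1-q)=\gamma^{1+c/2}$. On live pairs, $Q^*=H/2+y$, where
$$y(z)=b_z+\bar\gamma\max_ay(z^+,a). \tag{8}$$

*The scales.* Let $\bar\kappa=(1+\bar\gamma^k)/(1-\bar\gamma^k)$. We have $1/\kappa_k=\tanh(\frac k2\ln\frac1\gamma)$, and $\tanh$ is concave on $[0,\infty)$. Hence $\bar\kappa\ge\kappa_k/(1+c/2)$.

Write $a_-=\min(\alpha,\omega)-1$ and $a_+=\max(\alpha,\omega)-1$. Then $\bar\Lambda:=\bar\kappa/a_-+1/a_+\ge(1+c)/(1+c/2)$. Set
$$D=\frac{9\varepsilon}c,\qquad t_g=\frac D{a_-\bar\Lambda},\qquad t_f=\frac D{a_+\bar\Lambda},\qquad v=(\bar\kappa+1)t_g=\frac{2t_g}{1-\bar\gamma^k}.$$
Then $t_f\le t_g$ and $t_f+\bar\kappa t_g=D$. Since $1/\bar\Lambda\le1-c/4$,
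$$D>a_-t_g+2\varepsilon,\qquad D>a_+t_f+2\varepsilon. \tag{9}$$

*The candidates.* All candidates are exact on the absorbing states. Let $f_0=H/2-t_f$ on live pairs. For $1\le i\le I$, let $f_i$ equal $f_0$ except on component $i$, where
$$f_i=f_0+D=H/2+v-t_g.$$
Pad the list to length $K$ with copies of $f_0$.

Let $M_0$ be the MDP with no bonus. For a pair $z$ in component $i$, define two MDPs with a bonus at $z$ only.

- In $M_z^+$ the bonus is $v(1-\bar\gamma^p)\le2t_g$, where $p\le k$ is the length of a shortest cycle through $z$. By (8), $y(z)=v$. On the whole component, $y$ lies in $[\bar\gamma^kv,v]=[v-2t_g,v]$, and elsewhere $y=0$. Thus $f_i$ has error at most $t_g$. Every other candidate has error at least $v+t_f=D+t_g$.
- In $M_z^-$ the bonus is $-2t_f$. Since $A\ge2$, (8) gives $y(z)=-2t_f$ and $y=0$ elsewhere. Thus $f_0$ has error $t_f$, and $f_i$ has error at least $D+t_f$.

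*The separating events.* For each live $z$ we give an event $\mathcal E_z$ that has probability at least $1-\delta$ in $M_z^+$ and at most $\delta$ in $M_z^-$.

For selection, let $\mathcal E_z$ be the event that $f_i$ is returned. By (9), $f_i$ is the only valid answer in $M_z^+$ and is invalid in $M_z^-$.

For a gate, let $Q_{\rm src}=f_0$ and $Q_{\rm cur}=f_1$ if $\alpha\le\omega$, and exchange them otherwise. Let $\mathcal E_z$ be the event that $f_1$ is used. Again (9) applies.

For blending, $t_f=0$, so $M_z^-=M_0$ and $f_0$ is exact there. Let $\mathcal E_z=\{\widehat Q(z)>H/2+\varepsilon\}$. A valid output in $M_0$ avoids this event. By (9), a valid output in $M_z^+$ has
$$\widehat Q(z)-H/2\ge v-Ct_g-\varepsilon=D-a_-t_g-\varepsilon>\varepsilon .$$

*The case $k=0$.* Use $S-2$ components with $N=1$, and mark $\min\{K-1,(S-2)A\}$ live pairs. Take $D=9\varepsilon/c$ again. For a marked $z$, let $M_z^+$ have bonus $D(1-\bar\gamma)$, so that $y(z)=D$, and let $M_z^-=M_0$. The candidates are the optimal Q-functions of $M_0$ and of the $M_z^+$, padded as before. Some candidate is exact in each of these MDPs, so a valid output has error at most $\varepsilon$. Let $\mathcal E_z$ be the event that the output exceeds $H/2+\varepsilon$ at $z$. Below, only the marked pairs are counted.

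*The information bound.* For $k\ge1$ we have $t_g\le D/\bar\kappa\le D(1-\bar\gamma^k)$. So in all cases every bonus satisfies
$$|b|\le2D\min\{1,\,2(k+1)/H\}.$$
Put $x=2b/(\gamma Hq)$. Then $|x|\le16D/c<1/2$, so the transition probabilities are valid. The divergence of one sample at $z$, from $M_0$ to $M_z^\pm$, is
$$-\frac q2\ln(1-x^2)\le qx^2\le\frac{32b^2}{cH}=O\Big(\frac{(k+1)^2\varepsilon^2}{c^3H^3}\Big).$$

If $\mathcal E_z$ has probability at least $1/2$ in $M_0$, apply Lemma 2 to $M_0$ and $M_z^-$. Otherwise apply it to $M_0$, $M_z^+$ and the complement of $\mathcal E_z$. In both cases, under $M_0$,
$$\mathbb E[N_z]=\Omega\Big(\frac{c^3H^3}{(k+1)^2\varepsilon^2}\ln\frac1\delta\Big).$$
Summing over $z$ proves the theorem. ∎

Together these results give the staircase.

**Theorem 4.** Let $\gamma,S,A,K,\varepsilon$ be as in Theorem 3.

(a) If $k\ge1$ and $\Lambda_k\le1-c<1+c\le\Lambda_{k-1}$, the minimax sample complexity of each task is
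$$\widetilde\Theta\Big(\min\{SA,\;KA^{k-1}\}\,\frac{H^3}{\varepsilon^2}\Big).$$
The upper and lower bounds differ by a factor of at most $\big(\frac kc\ln\frac{SAKH}{\varepsilon\delta}\big)^{O(k)}$.

(b) If $\Lambda_\infty\ge1+c$, the complexity is $SAH^3/\varepsilon^2$, up to logarithms and a factor $c^{-3}$.

*Proof.* Fact 1 with accuracy $\varepsilon/2$ solves blending. Choosing the candidate nearest to its output gives error at most $\mathrm{opt}+\varepsilon$, which solves the other two tasks. For (a), combine this with Theorem 2, and with Theorem 3 at depth $k-1$. For (b), apply Theorem 3 at depth $1+\lceil\log_AS\rceil$, using $\Lambda_k\ge\Lambda_\infty$. ∎

We draw four consequences.

**(1) The literal safe condition costs as much as learning from scratch.** Every gate with $\alpha<2$ has $\Lambda_\infty>1$. This holds even for $\omega=\infty$, when the gate is only obliged to accept an exact source. A gate that enforces error ratio at most one is a special case. The same conclusion holds for selection with $C<3$.

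**(2) Safety has an exact price.** A gate with $\Lambda_k>1$ needs order $\min\{SA,A^k\}H^3/\varepsilon^2$ samples. A gate with $\Lambda_k<1$ can be built with order $A^{k-1}H^3/\varepsilon^2$, up to the factor in Theorem 2. The curves $\Lambda_k=1$ are therefore the trade-off curves between negative and missed transfer.

**(3) Blending beats selection by exactly one.** Its thresholds are $2/(1-\gamma^k)$, against $1+2/(1-\gamma^k)$. Suppose the optimal Q-function of one of $K$ source tasks is within $\Delta$ of $Q^*$, with $\Delta$ unknown. For every $C>2$, blending learns $Q^*$ to error $C\Delta+\varepsilon$ with a number of samples independent of $S$.

**(4) One pair can suffice.** Take $k=1$, and suppose the single-call condition of Theorem 1 holds. The test then draws all its samples at the one pair $z_0$, which is computed from the candidates alone. In particular, one pair and $O_{c,\delta}(H^3/D^2+H^2)$ samples, with logarithmic dependence on $A$ at most, identify an exact candidate out of two.

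## 6 Discussion for the Bellman Error Safe Condition

TTQL transfers when $\mathrm{MNBE}(Q_{\rm src})\le\mathrm{MNBE}(Q_{\rm cur})$. Contraction gives the standard bounds
$$(1-\gamma)\mathrm{MNE}(Q)\le\mathrm{MNBE}(Q)\le(1+\gamma)\mathrm{MNE}(Q).$$
So this rule, evaluated exactly, is a gate with $\alpha=\omega=\kappa_1$.

Neither factor can be lowered. Take two states that swap deterministically under every action. An error of $+x$ on one state and $-x$ on the other has Bellman error $(1+\gamma)x$. A constant error $x'$ has Bellman error $(1-\gamma)x'$. The rule prefers the latter whenever $x'<\kappa_1x$.

Our test at depth two attains every symmetric factor above $1+2/(1-\gamma^2)$. This is smaller than $\kappa_1$ when $\gamma>(\sqrt5-1)/2$, and about half of $\kappa_1$ when $\gamma$ is near one. It uses $\widetilde O(AH^3/\varepsilon^2)$ samples and never sweeps the transition table.

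The tilt cannot simply be dropped, because the pair where $|g-f|$ is largest may be too noisy. Let $s_1$ and $s_2$ move to the high absorbing state with probabilities $3/4$ and $1/4$, and otherwise to the low one. Let $s_0$ move to $s_1$ or $s_2$ with probability $1/2$ each. These three states have reward zero, and actions are irrelevant.

For small $D$, form a second MDP. Raise the first two probabilities by $D/H$, and raise the probability of $s_0\to s_1$ by $2(1-\gamma^2)D/(\gamma^2H)$. The two optimal Q-functions differ by $\gamma D$ at $s_1,s_2$ and by $D$ at $s_0$. For $\gamma\ge1/2$, the two laws at $s_0$ differ by only $O(D/H^2)$. A test that samples only at the pair of largest disagreement thus needs $\Omega(H^4/D^2)$ samples.

## 7 Numerical Illustration

The table evaluates the thresholds for $\gamma=0.9$. Its entries come from (1); we report no simulations. Any factor above an entry is attainable at the order of cost shown, and any factor below it needs the next power of $A$ when $S$ is large. The exact Bellman error rule has factor $19$.

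| Depth $k$ | Cost per candidate, in units of $H^3/\varepsilon^2$ | Selection | Blending |
|---|---|---|---|
| 1 | $1$ | 21 | 20 |
| 2 | $A$ | 11.53 | 10.53 |
| 3 | $A^2$ | 8.38 | 7.38 |
| 4 | $A^3$ | 6.82 | 5.82 |
| $k\to\infty$ | $A^{k-1}$ | 3 | 2 |

## 8 Conclusion

We determined how safe a check of the error ratio can be for a given number of samples. The optimal factors form a staircase with exact thresholds. On each step, the cost is tight in $S,A,K,H$ and $\varepsilon$ up to logarithmic factors.

The result has three limits. The hidden factor grows like $(k\log(\cdot)/c)^{O(k)}$, so the bounds match closely only for bounded depth or large $A$. We do not settle the cost exactly on a threshold $\Lambda_k=1$. Finally, we count simulator calls only, and finding $z_0$ still takes a pass over the known candidate tables.
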